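# Reduction Mappings Restore Linear Convergence in Over-Parametrised Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

When a sum of $k$ atoms is fitted with $m>k$ atoms, several fitted atoms can settle on the same true one. The loss is then quartically flat, and gradient descent slows to the rate $t^{-2}$ on an open set of initial points. We prove that a reduction mapping removes this slowdown. The nonnegative weights are eliminated by an interior-point solve with a fixed, arbitrarily small relative duality gap, and the positions take gradient steps of constant size. Outside a null set of initial points, every run whose loss tends to zero converges linearly and recovers the number of atoms, their positions and their weights. This holds in every dimension and at every width, for every smooth dictionary with a non-degenerate dual certificate. It needs no minimum separation, sparsity penalty, pruning or merging. The proof shows that atoms can only coalesce self-similarly, and that a hidden symmetry makes every self-similar profile unstable.

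## 1 Introduction

Spike deconvolution, mixture fitting and two-layer network training all represent a signal as a combination of atoms from a continuous dictionary. The correct number of atoms is rarely known, and surplus atoms help gradient methods to reach a global minimum [2, 3]. They also have a local cost. If two atoms share one true component, moving them apart changes the model only to second order. The loss grows quartically and convergence becomes sublinear [4, 5].

Markou, Ajanthan and Gould [1] study *reduction mappings*, which replace some variables by the solution of an inner problem. Motivated by over-parametrisation, they assume the Polyak–Łojasiewicz (PŁ) or Morse–Bott condition and compare the linear rates before and after reduction. This assumption fails at a solution with duplicated atoms. Their work therefore raises a larger question: *can a reduction produce linear convergence where the original problem has none?*

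We show that it can. The reduction does not delete the duplicated solutions. It makes them unreachable from almost every initial point. Once the weights respond instantly to the positions, atoms near the same true component compete for its mass, and one of them takes all of it. The others stop at a positive distance with vanishing weights. Appendix A illustrates this for two atoms.

### 1.1 Contributions

- Theorem 1 shows that gradient descent on the unreduced problem has rate $\Theta(t^{-2})$ on an open set.
- Theorem 2 shows that a reduced run whose loss tends to zero either converges linearly or collapses self-similarly at the exact rate $t^{-2}$.
- Theorem 3, the main result, shows that collapse occurs only from a null set of initial points.
- Corollary 1 gives a basin of attraction independent of the width, and global linear convergence for wide periodic models.

### 1.2 Related Work

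Eliminating linear weights is the variable projection method of Golub and Pereyra [6]. Partial minimisation preserves Łojasiewicz exponents under suitable hypotheses [7]. Recent analyses treat basins of strong convexity [8] and the mean-field limit [9].

The closest algorithm to ours is that of Zhou, Xu, Fazel and Du [3]. They alternate near-optimal weights with gradient steps on the means, and prove the rate $O(t^{-2})$ for the likelihood of well-separated Gaussian mixtures. Their loss differs from ours, and their constants are polynomial whereas our rate is asymptotic.

Faster rates have been obtained with additional ingredients. Chizat [2] proves linear convergence with a total variation penalty, which biases the solution. Davis, Drusvyatskiy and Jiang [10] obtain local, nearly linear rates under quartic growth by inserting long Polyak steps. Wang, Charisopoulos and Fazel [5] apply that method to separated mixtures, up to an error set by the weight mismatch. We obtain a geometric rate and exact parameter recovery with a constant step.

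The two-atom case resembles asymmetric matrix factorisation, where a conserved imbalance keeps the iterates away from singular minimisers [11, 12]. We know of no such conservation law for general clusters. Our proof borrows the scale-free control function from the proof of Thom's gradient conjecture [13], and the stable-manifold strategy of [14].

## 2 Setup, Notation, and Preliminaries

Let $\Omega$ be a compact convex body in $\mathbb R^d$ or the flat torus $\mathbb R^d/\mathbb Z^d$. Let $\phi:\mathbb R^d\to\mathcal H$ be a $C^3$ map into a real Hilbert space, periodic in the second case. Fix a set $\Theta=\{\theta_1,\dots,\theta_k\}$ of distinct interior points and weights $\pi_j>0$. For $m\ge k$, $w\in\Omega^m$ and $a\in\mathbb R^m_{\ge0}$, put

$$r(w,a)=\sum_{i=1}^m a_i\phi(w_i)-\sum_{j=1}^k\pi_j\phi(\theta_j),\qquad f(w,a)=\tfrac12\|r(w,a)\|^2 .$$

**Assumption 1 (Standing Assumptions on the Dictionary).**

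1. The $k(d+1)$ vectors $\phi(\theta_j)$, $\partial_l\phi(\theta_j)$ are linearly independent.
2. There is $q\in\mathcal H$ such that $\langle q,\phi(x)\rangle$ vanishes on $\Theta$ and is at least $\operatorname{dist}^2(x,\Theta)$ on $\Omega$.

The vector $q$ is a non-degenerate dual certificate of the kind used in super-resolution [15]. Lemma 6 verifies the assumption, for *every* $\Theta$, for Fourier measurements, Gaussian mixtures and a class of two-layer networks.

### 2.1 Reparametrisation via Reduction Mappings

Let $\mathcal S$ be the set of $w$ whose entries include all of $\Theta$. These are exactly the positions that admit a perfect fit.

**Definition 1 (Reduction Mapping and Reduced Function).** Fix $\nu\in(0,\frac12]$ and put $\tau=\nu/m$. For $w\notin\mathcal S$, define

$$F(w)=\min_{a>0}\ f(w,a)\prod_{i=1}^m(ma_i)^{-\tau},$$

and let $\Psi(w)$ be the minimiser.

The logarithm of this objective is a Karmarkar-type potential [16]. By Lemma 2, $\Psi$ is well defined and $C^2$. The point $\Psi(w)$ lies on the central path of the nonnegative least-squares problem, at relative duality gap $\nu$. The barrier does not promote sparsity, since it gives coincident atoms equal weights.

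We study the iteration

$$a^t=\Psi(w^t),\qquad w^{t+1}=T(w^t):=w^t-\eta\nabla_wf(w^t,a^t),\qquad 0<\eta\le\frac1{12\beta}. \tag{RedGD}$$

Here $\beta$ is the smoothness constant of Lemma 2, which is independent of $m$ and $\nu$. A *run* is a sequence of iterates that stays in $\Omega^m\setminus\mathcal S$. We write $f_t=f(w^t,a^t)$.

**Notation.** Put $V(x)=\langle r,\phi(x)\rangle$, $J=\mathrm D_wr$ and $p=\nabla_wf$, so that $p_i=a_i\nabla V(w_i)$. Assign each atom to a nearest $\theta_j$, and let $\mathcal C_j$ be the resulting index sets. For $i\in\mathcal C_j$ put $e_i=w_i-\theta_j$, and define

$$A_j=\sum_{i\in\mathcal C_j}a_i,\qquad B_j=\sum_{i\in\mathcal C_j}a_ie_i .$$

On the torus, differences are shortest representatives. Quotients of vectors are taken entrywise. For any quantity $X$, we write $X^+$ for its next value and $\Delta X=X^+-X$.

## 3 Main Results

Assumption 1 is in force throughout. Complete proofs are in Appendix B.

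### 3.1 Slow Convergence without Reduction

We first establish the baseline. Lower bounds of this kind are known for related models [4].

**Theorem 1 (Duplicated Solutions Attract Gradient Descent).** *Let $m>k$, and let $(\bar w,\bar a)$ be a zero of $f$ with all weights positive. Fix a sufficiently small step size. Every neighbourhood of $(\bar w,\bar a)$ contains a non-empty open set from which gradient descent on $f$, in both variables, satisfies $f_t=\Theta(t^{-2})$.*

**Proof Sketch of Theorem 1.** The weights hardly move. A cluster of width $Y$ then costs about $Y^4$ and shrinks by $O(Y^3)$ per step. ∎

### 3.2 Self-Similarity of Slow Runs under Reduction

**Theorem 2 (Linear Convergence or Self-Similar Collapse).** *Every run of (RedGD) with $f_t\to0$ converges, and exactly one of the following holds.*

1. *$f_t$ decays geometrically.*
2. *The run collapses: two atoms tend to the same point of $\Theta$, and $t^2f_t$ tends to a positive limit. Moreover, $\sqrt t\,(w_i^t-\theta_j)$ converges whenever $w_i^t\to\theta_j$.*

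**Proof Sketch of Theorem 2.** Inner optimality prevents two atoms from merging unless $\sum_t\sqrt{f_t}=\infty$. In that case a scale-free version of $\log F$ is almost monotone. It approximates an analytic function of the shapes and weights of the clusters. The Łojasiewicz inequality gives convergence to a critical point of this function, which we call the *profile*. ∎

### 3.3 Linear Convergence from Almost Every Initialisation

**Theorem 3 (Reduction Restores Linear Convergence).** *There is a Lebesgue null set $\mathcal Z\subset\Omega^m$ with the following property. For every run of (RedGD) with $w^0\notin\mathcal Z$ and $f_t\to0$, there are $C,c>0$ and a relabelling of the atoms such that*

$$f_t+\sum_{j\le k}\big(|w_j^t-\theta_j|+|a_j^t-\pi_j|\big)+\sum_{i>k}a_i^t\le Ce^{-ct}.$$

*The positions $w_i^t$ with $i>k$ converge to points outside $\Theta$.*

**Proof Sketch of Theorem 3.** To leading order, the loss sees only the mass, mean and second moment of each cluster. Any two atoms can slide along the line through them, exchanging weight, while these moments stay fixed. The squared size of the configuration is strictly convex along this motion. This gives an unstable direction at every profile, whatever the dictionary.

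The stable manifold theorem does not apply directly, because $\Psi$ is singular at the limit and the instability is only polynomial in $t$. We instead linearise the map from time $t$ to time $2t$ along collapsing runs. A cone argument then confines these runs to countably many Lipschitz graphs. ∎

## 4 Convergence Rate Results and Discussion

The hypothesis $f_t\to0$ holds once every true atom has a fitted atom nearby, wherever the other atoms lie.

**Corollary 1 (Width-Independent Basin and Global Linear Convergence).** *There are $\delta_0,c_0>0$, independent of $m$, $\nu$ and $\eta$, such that the following hold.*

1. *Every run that starts with an atom within $\delta_0$ of each $\theta_j$ has $f_t\to0$.*
2. *On the torus, with independent uniform initial positions, the conclusion of Theorem 3 holds with probability at least $1-ke^{-c_0m}$.*

For a fixed initial point, the outer iteration complexity thus falls from $\Theta(\epsilon^{-1/2})$ in Theorem 1 to $O(\log(1/\epsilon))$. The reduced method also identifies $k$, as the number of weights that do not vanish.

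### 4.1 Limitations and Future Directions

The constants in Theorem 3 depend on the initial point, and we do not estimate their distribution. The constant $c_0$ can be exponentially small in $d$. On a convex body, we assume that the iterates stay in $\Omega$.

We allow any duality gap $\nu\in(0,\frac12]$, but assume that the corresponding central point is computed exactly. We do not treat $\nu=0$, where $\Psi$ is non-smooth. Signed weights, noisy targets and likelihood losses are also outside our results. Finally, (RedGD) takes Euclidean steps. Appendix A suggests that the pullback metric used in [1] would lose the speed-up, but we do not prove this.

## 5 Conclusion

A reduction mapping can change the order of convergence. In over-parametrised least squares, eliminating the weights turns duplicated solutions from limits of an open set of runs into limits of a null set. Constant-step gradient descent then converges linearly and selects a minimal representation.

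## A A Gentle Start

This section is informal and is not used in the proofs. Take $d=k=1$, $\theta_1=0$, $\pi_1=1$ and $\phi(x)=(1,x,x^2)$. Place two atoms at $w_2<0<w_1$ near the origin, and ignore the barrier.

The optimal weights nearly match the mass and the mean, so $a_1\approx|w_2|/(w_1-w_2)$. The remaining error is the second moment $|w_1w_2|$. Hence $F\approx\frac12w_1^2w_2^2$, whose gradient flow conserves $w_1^2-w_2^2$. Unless this quantity is zero, the closer atom converges exponentially and the other stops short.

During this process the weight $a_1$ changes by order one, although the positions barely move. Joint gradient descent has to pay for that change of weight, and so does the pullback metric $I+\mathrm D\Psi^\top\mathrm D\Psi$. In the Euclidean reduced step it is free.

## B Proof of Main Theorems

The supporting lemmas are in Appendix C. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the problem, on $m,\nu,\eta$ and, in B.2, on the run. They never depend on time.

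Since $\|V\|_{C^3}=O(\sqrt f)$, the trapezoid rule gives, for $i\in\mathcal C_j$,

$$V(w_i)-V(\theta_j)=\tfrac12e_i\cdot\big(\nabla V(w_i)+\nabla V(\theta_j)\big)+O(\sqrt f\,|e_i|^3). \tag{1}$$

The optimality condition for $a=\Psi(w)$ is

$$a_iV(w_i)=\tau f\qquad(1\le i\le m). \tag{2}$$

### B.1 Proof of Theorem 1

Work near $(\bar w,\bar a)$ and put $\rho=|(e_i)_i|$. Lemma 1 gives $\rho^4\lesssim f$ and $|V(\theta_j)|+|\nabla V(\theta_j)|\lesssim|\nabla f|+f$. Insert (1) into $2f=\sum_ia_iV(w_i)-\sum_j\pi_jV(\theta_j)$ to obtain

$$2f=\tfrac12e\cdot p+O\big((|\nabla f|+f)\sqrt f+f\rho\big).$$

Thus $f\lesssim(\rho+\sqrt f)|\nabla f|\lesssim f^{1/4}|\nabla f|$. By the descent lemma, $\Delta f\le-cf^{3/2}$ and each step has length $O(-\Delta f^{1/4})$. Iterates that start close enough therefore stay close, and $f_t=O(t^{-2})$.

Let $Y$ be the norm of the vector of all differences $e_i/a_i-e_l/a_l$ with $i,l$ in a common cell. Then $Y\lesssim\rho\lesssim Y+\sqrt f$, because $B_j=O(\sqrt f)$. Also,

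$$\Delta(e_i/a_i)=-\eta\nabla V(\theta_j)+O\big(\sqrt f(\rho+\sqrt f)\big),$$

so $|\Delta Y|\lesssim\sqrt f\,(Y+\sqrt f)$.

Consider the open set $U=\{f<KY^4\}$, in a neighbourhood so small that $\sqrt f\le Y$ on $U$. There,

$$|\Delta\log Y|\le C\sqrt f,\qquad \Delta\log f\le-cf/Y^2,$$

with $C,c$ independent of $K$. For large $K$, the ratio $f/Y^4$ decreases whenever it is at least $K/2$, and it cannot double in one step. Hence $U$ is forward invariant.

For large $K$, the set $U$ contains all points with $a=\bar a$, all $B_j=0$ and small $e\ne0$. Such points exist because $m>k$. On $U$ we have $Y^+\ge Y-O(Y^3)$, so $Y\gtrsim t^{-1/2}$ and $f_t\gtrsim Y^4\gtrsim t^{-2}$. ∎

### B.2 Proof of Theorem 2

All estimates are for large $t$.

**Step 1. Convergence and the Linear Case.** By Lemma 2, $F$ decreases and $f\lesssim F\lesssim f^{3/4}$. Once $F$ is small enough, Lemma 3 applies at all later times and gives $f^{3/4}\lesssim|p|$. Then

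$$|\Delta w|\lesssim f^{1/4}|p|^2/f\lesssim F^{1/4}(1-F^+/F)\lesssim-\Delta F^{1/4}. \tag{3}$$

So $w^t$ has a limit $w^\infty$, and $p$ and $f$ tend to zero.

Put $I_j=\{i:w_i^\infty=\theta_j\}$ and $I=\bigcup_jI_j$. For $i\notin I$ put $x_i=w_i^\infty$. For these indices, Lemma 1 and (2) give $a_i\asymp\sqrt f$. Hence each $I_j$ is non-empty, and the bounds on $A_j,B_j$ in Lemma 1 remain true if these sums run over $I_j$ only. We use that convention from now on.

Let $e=(e_i)_{i\in I}$, extended by zero to $I^c$ when needed, and let $\rho=|e|$. The index in Lemma 3 belongs to $I$, so

$$f\lesssim\rho|p|. \tag{4}$$

Let $\Gamma$ be the largest distance between two atoms in a common $I_j$. Since $B_j=O(\sqrt f)$, we have $\rho\lesssim\Gamma+\sqrt f$. If $\Gamma=0$ for all large $t$, then (4) gives $f\lesssim|p|^2$. By Lemma 2, $F$ and $f$ then decay geometrically.

Assume the contrary from now on. By Lemma 4, $\Gamma$ stays positive and $\Delta\log\Gamma\ge-C\sqrt f$. As $\Gamma\to0$, it follows that $\sum_t\sqrt{f_t}=\infty$.

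**Step 2. The Scale of a Collapse.** Put $\alpha=2-\tau|I^c|\in[\frac32,2]$ and $G=F^{2/\alpha}$. Then

$$G\asymp f\prod_{i\in I}a_i^{-2\tau/\alpha}\gtrsim f,\qquad 2\tau|I|/\alpha\le\tfrac23. \tag{5}$$

Estimate (3) also holds with $G$ in place of $F$, so

$$\rho\le|w-w^\infty|\lesssim G^{1/4}. \tag{6}$$

Expand $V(w_i)$ about $\theta_j$ and use (2), (4) and Lemma 3. This gives

$$1/a_i\lesssim\big(\rho|p|+\rho^2\sqrt f\big)/f\qquad(i\in I). \tag{7}$$

If $|p|/f^{3/4}\to\infty$, then eventually $\Delta\log(G/\Gamma^4)\le-\sqrt f$. This forces $G/\Gamma^4\to0$, contradicting (6). So $|p|\lesssim f^{3/4}$ along a subsequence. There (4) gives $f\lesssim\rho^4$, then (7) gives $1/a_i\lesssim(\rho^4/f)^{1/2}$, and (5) gives $G\lesssim\rho^4$. Therefore

$$N:=\log F-2\alpha\log\rho=\tfrac\alpha2\log(G/\rho^4)$$

is bounded below and has a finite lower limit $N_0$.

**Step 3. Almost Monotonicity.** Consider a time with $N\le N_0+2$, so that $f\lesssim\rho^4$. Put

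$$u=e/\rho,\qquad z=\rho p/f-2\alpha u,\qquad h=\eta f/\rho^2,\qquad\Lambda=\rho|p|/f.$$

Then $\Delta w=-h\rho(z+2\alpha u)$, $1\lesssim\Lambda\lesssim1+|z|$ and $h\Lambda\lesssim\rho$. By (1), (2), (4) and Lemmas 1 and 3,

$$e\cdot p=2\sum_j\sum_{i\in I_j}a_i\big(V(w_i)-V(\theta_j)\big)-\sum_j\nabla V(\theta_j)\cdot B_j+O(f\rho)=2\alpha f+O(\rho^2|p|).$$

That is, $u\cdot z=O(\rho\Lambda)$. Consequently,

$$\Delta\log\rho=-2\alpha h+O(h\rho\Lambda),\qquad|\Delta u|\lesssim h|z|. \tag{8}$$

Next, $F^+/F\le f(w^+,a)/f$, and

$$f(w^+,a)=f-\eta|p|^2+\tfrac12\eta^2\|Jp\|^2+O(\sqrt f\,|p|^2).$$

Lemma 1 gives $\|Je\|\lesssim\sqrt f$, so $\|Ju\|\lesssim\rho$. Substituting $p=(f/\rho)(z+2\alpha u)$ yields

$$\Delta\log F\le-4\alpha^2h-(1-\tfrac12\eta\beta)h|z|^2+O\big(h\rho(1+|z|^2)\big).$$

With (8), this gives $\Delta N\le-\frac12h|z|^2+O(h\rho)$ and $\Delta\rho\le-h\rho+O(h\rho^2|z|^2)$. For a large constant $C_1$ we obtain

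$$\Delta(N+C_1\rho)\le-\tfrac14h(|z|^2+\rho). \tag{9}$$

Start at a late time with $N+C_1\rho\le N_0+1$. By induction, the estimates of this step hold at all later times, and $N+C_1\rho$ decreases to $N_0$.

**Step 4. Convergence of the Shape.** Let $P$ be the orthogonal projection onto the complement of the vectors in Assumption 1(1). For $u\in(\mathbb R^d)^I$ and $\mu\in\mathbb R^m_{>0}$, define

$$R(u,\mu)=P\Big[\tfrac12\sum_j\sum_{i\in I_j}\mu_i\,\mathrm D^2\phi(\theta_j)[u_i,u_i]+\sum_{i\notin I}\mu_i\phi(x_i)\Big],\qquad Q=\tfrac12\|R\|^2,$$

$$\mathcal N(u,\mu)=\log Q-\tau\sum_i\log(m\mu_i)-\alpha\log|u|^2 .$$

Let $\mathcal M$ be the manifold on which $\sum_{I_j}\mu_i=\pi_j$ and $\sum_{I_j}\mu_iu_i=0$ for all $j$. A *profile* consists of the sets $I_j$, the points $x_i$, and a critical point of $\mathcal N|_{\mathcal M}$ with $|u|=1$ and $Q>0$. The associated Lagrangian is

$$\mathcal L=\mathcal N+\sum_j\Big[\lambda_j\Big(\sum_{I_j}\mu_i-\pi_j\Big)+b_j\cdot\sum_{I_j}\mu_iu_i\Big].$$

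Along the run, take $u=e/\rho$ and

$$\mu=(a_I,\ a_{I^c}/\rho^2),\qquad\lambda_j=V(\theta_j)/f,\qquad b_j=\rho\nabla V(\theta_j)/f .$$

Consider times at which $|z|$ is at most a fixed constant. Then $\Lambda\lesssim1$, and $f^{3/4}\lesssim|p|$ gives $f\asymp\rho^4$ and $|p|\lesssim\rho^3$. By (7) and Lemma 3, all $\mu_i\asymp1$, and $\lambda,b$ are bounded.

Lemma 3 also gives $r-Pr=O(\rho^3)$. By (6), $|w_i-x_i|\lesssim\rho$ for $i\notin I$. Taylor expansion now shows that $r/\rho^2=R+O(\rho)$. So the variables lie in a compact set near which $\mathcal L$ is analytic, and $\mathcal L=N+O(\rho)$.

Up to $O(\rho)$, the derivatives of $\mathcal L$ are as follows.

- In $u_i$, the derivative is $z_i$.
- In $\mu_i$, it is $V(w_i)/f-\tau/a_i$, multiplied by $\rho^2$ if $i\notin I$. This vanishes by (2).
- In $\lambda_j$ and $b_j$, it vanishes by Lemma 1.

Thus $|\nabla\mathcal L|\lesssim|z|+\rho$.

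The Łojasiewicz inequality [17] provides $\vartheta\in[\frac12,1)$ such that $|\mathcal L-N_0|^\vartheta\lesssim|\nabla\mathcal L|$ on the compact set, wherever $\mathcal L$ is close to $N_0$. For $X=N+C_1\rho-N_0>0$, this gives $X^\vartheta\lesssim|z|+\sqrt\rho$ when $|z|\le1$. The same bound is trivial when $|z|>1$. By (9),

$$h|z|\lesssim-\Delta X/X^\vartheta\lesssim-\Delta X^{1-\vartheta}.$$

Hence $\sum_th|z|<\infty$, and $u$ converges by (8).

**Step 5. Bounds at Every Time.** We have $|p|^2/f\lesssim-\Delta\log F\to0$. So Lemma 5 applies to consecutive iterates, and gives

$$|p^+|^2\le(1+C\kappa_t)|p|^2-cf|\Delta a/a|^2,\qquad\kappa_t\lesssim\log(F_t/F_{t+2}). \tag{10}$$

By (8), the steps with $|z|>1$ change $\log\rho$ by a summable amount. So $|z|\le1$ infinitely often. The last such time $t'\le t$ satisfies $\rho_{t'}\asymp\rho_t$, and hence $F_{t'}\asymp F_{t+1}$. Iterating (10) from $t'$ gives $|p|\lesssim\rho^3$ at every time.

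Now (7) gives $1/a_i\lesssim\rho^4/f$. By (5) and (6), $\rho^4\lesssim f(\rho^4/f)^{2/3}$. Therefore $f\asymp\rho^4$ and $z$ is bounded. By (8),

$$\Delta\rho^{-2}=4\alpha\eta\,(f/\rho^4)(1+O(\rho)), \tag{11}$$

so $h\asymp\rho^2\asymp1/t$. Summing (10) and (9), we find a constant $K$ such that

$$|p^t|\le Kt^{-3/2},\qquad\sum_{t'=t}^{2t}|\Delta a^{t'}/a^{t'}|^2\le K/t, \tag{12}$$

and we find that $\sum_t|z^t|^2/t<\infty$.

Choose times $t_n\to\infty$ with $t_{n+1}/t_n\to1$ and $z^{t_n}\to0$. By Step 4, every accumulation point of $(u,\mu)$ along these times is a profile. For fixed $u$, both $R$ and the constraints are affine in $\mu$. The uniqueness argument of Lemma 2 therefore shows that $\mu^{t_n}$ converges. By (12) and Cauchy–Schwarz, so does the whole sequence $\mu^t$.

It follows that $r/\rho^2\to R$ and $f/\rho^4\to Q$, evaluated at the profile. Finally, (11) gives $4\alpha Q\eta\,t\rho^2\to1$. This proves the second alternative. ∎

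### B.3 Proof of Theorem 3

Fix a profile $(x,u,\mu)$. From now on $R$, $Q$ and their derivatives are evaluated there. Put $S_j=\langle R,\mathrm D^2\phi(\theta_j)\rangle$. Criticality in $u_i$, for $i\in I_j$, says that

$$g_i:=Qb_j+S_ju_i=2\alpha Q\,u_i/\mu_i .$$

Let $\mathcal T$ be the tangent space of $\mathcal M$, and let $\mathcal N''$ be the Hessian of $\mathcal L$ restricted to $\mathcal T$. Let $W$ be the space of $u$-components of vectors in $\mathcal T$, and let $\Pi$ be the orthogonal projection onto $W$.

The computation (19) in Lemma 2 shows that $\mathcal N''$ is positive definite on vectors with zero $u$-component. So each $v\in W$ has a unique lift $\chi(v)\in\mathcal T$ that minimises $\mathcal N''$. Define a symmetric operator $H$ on $W$ by $v\cdot Hv=\mathcal N''[\chi(v)]$, and put

$$\mathcal Av=Q(H+2\alpha)v+\big(2\alpha\,\mathrm DQ\,\chi(v)-4\alpha Q\,u\cdot v\big)u .$$

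The curve $s\mapsto(su,\mu_I,s^2\mu_{I^c})$ consists of critical points. Hence $u\in W$ and $Hu=0$.

**Step 1. Every Profile Is Unstable.** We show that $\mathcal A$ has a negative eigenvalue. Choose $i$ with $|u_i|^2\ge1/m$. Its cluster has weighted mean zero, so it contains an index $l$ with $u_i\cdot u_l<0$. Then $|u_i-u_l|^2>1/m$.

Let $\bar\mu$ and $\bar u$ be the total weight and weighted mean of this pair. For some $s>0$ and $\omega\in\mathbb R^d$,

$$u_i=\bar u+s\omega,\qquad u_l=\bar u-\omega/s,\qquad\mu_i=\frac{\bar\mu}{1+s^2},\qquad\mu_l=\frac{\bar\mu s^2}{1+s^2}.$$

Varying $s$ preserves the mass, mean and second moment of the pair. It therefore traces a curve in $\mathcal M$ on which $Q$ is constant. Parametrise this curve by $\zeta=s-1/s$, and put $Z=\zeta^2+4$. Direct computation gives

$$\mu_i\mu_l=\frac{\bar\mu^2}Z,\qquad|u_i-u_l|^2=Z|\omega|^2,\qquad\partial_\zeta^2|u|^2=2|\omega|^2,\qquad|\partial_\zeta u|^2=\Big(1-\frac2Z\Big)|\omega|^2 .$$

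On the curve, $\mathcal N=\text{const}+\tau\log Z-\alpha\log|u|^2$. At the profile, criticality gives $\alpha\,\partial_\zeta|u|^2=2\tau\zeta/Z$. Using $2\tau\le\alpha$, we get

$$\partial_\zeta^2\mathcal N+2\alpha|\partial_\zeta u|^2=\frac{\tau(8-2\zeta^2)+4\tau^2\zeta^2/\alpha-4\alpha|u_i-u_l|^2}{Z^2}\le\frac{8\nu-4\alpha}{mZ^2}<0 .$$

So $H+2\alpha$ has a negative eigenvalue. A corresponding eigenvector is orthogonal to $u$. It is therefore a left eigenvector of $\mathcal A$, with a negative eigenvalue.

**Step 2. Linearisation over a Doubling of Time.** Put $\varepsilon=(4\alpha Q\eta t)^{-1/2}$, $u^t=e/\varepsilon$ and $\mu^t=(a_I,a_{I^c}/\varepsilon^2)$. Call a run *$(K,\gamma)$-close* on $[t_0,2t_0]$ if $t_0\ge1/\gamma$ and, on this window:

- the bounds (12) hold;
- $(w_{I^c},u^t,\mu^t,r/\varepsilon^2)$ is within $\gamma$ of $(x,u,\mu,R)$;
- the mean square of $p_I/\varepsilon^3-2\alpha Qu$ is at most $\gamma$.

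Let $s_*=\log2/(4\alpha Q)$. Let $M$ act as $e^{-s_*\mathcal A}\Pi$ on the coordinates in $I$, and as the identity on the others.

**Claim.** *For all $K,\epsilon>0$ there is $\gamma>0$ such that the difference $\delta w=\tilde w-w$ of two $(K,\gamma)$-close runs satisfies*

$$|\delta w^{2t_0}-M\delta w^{t_0}|\le\epsilon|\delta w^{t_0}|.$$

Suppose not, and take counterexamples with $\gamma\to0$. We pass to subsequences freely. Put $\ell=|\delta w^{t_0}|$, and assume that $\delta w^{t_0}/\ell$ converges.

Regard sequences as step functions of a time $s$ with increments $\eta\varepsilon^2$, and let a prime denote the difference quotient. The length of the window tends to $s_*$. Define

$$v=\frac{\delta e}{\ell},\qquad\dot\mu=\frac{\varepsilon\,\delta\mu^t}{\ell},\qquad\dot R=\frac{\delta r}{\varepsilon\ell},\qquad\dot\lambda_j=\frac{\delta V(\theta_j)}{\varepsilon^3\ell},\qquad\dot b_j=\frac{\nabla\delta V(\theta_j)}{\varepsilon^2\ell},$$

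and $\dot S_j=\langle\dot R,\mathrm D^2\phi(\theta_j)\rangle$. Lemma 5 applies with $\kappa\lesssim\varepsilon^2$. It shows that

$$|\delta w(s_2)|\le e^{C(s_2-s_1)}|\delta w(s_1)|\quad\text{for grid times }s_1\le s_2, \tag{13}$$

and that $\dot\mu$ and $\dot R$ are bounded in $L^2$. In particular, $v$ is uniformly bounded. Write $\approx$ for equality up to terms that are bounded in $L^2$ and tend to zero in $L^1$.

*The equations for the difference.* Expand $\phi$ to second order about each $\theta_j$. The remainder is $O(|e_i|^3)$ and has derivative $O(|e_i|^2)$. Subtracting the expansions of $r$ and $\tilde r$, and using Assumption 1(1), gives

$$P\dot R\approx\mathrm DR\,(v,\dot\mu),\qquad|\delta A_j|+|\delta B_j|\lesssim\varepsilon\ell\,(1+|\dot\mu|+\|\dot R\|).$$

Here $\delta A_j=(\ell/\varepsilon)\sum_{I_j}\dot\mu_i$ and $\delta B_j=\ell\sum_{I_j}(\dot\mu_iu_i^t+\tilde a_iv_i)$. Hence

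$$\operatorname{dist}\big((v,\dot\mu),\mathcal T\big)\to0\quad\text{in }L^2. \tag{14}$$

For $i\in I_j$, the quantity $\nabla V(w_i)/\varepsilon^3$ is bounded and tends to $g_i$ in $L^2$. Subtracting the two position updates therefore gives

$$-v_i'\approx\tilde a_i\dot b_j+\dot\mu_ig_i+\mu_i(\dot S_ju_i+S_jv_i). \tag{15}$$

For $i\notin I$ we have $|\delta p_i|\lesssim\varepsilon^3\ell(1+|\dot\mu|+\|\dot R\|)$. So $\delta w_i/\ell$ converges uniformly to a constant.

Put $\psi_i=\tau\langle R,\dot R\rangle/\mu_i-\tau Q\dot\mu_i/\mu_i^2$. Subtracting the two conditions $V(w_i)=\tau f/a_i$ gives

$$\begin{aligned}\dot\lambda_j+\dot b_j\cdot\tilde u_i^t+\tfrac12u_i\cdot\dot S_ju_i+g_i\cdot v_i&\approx\psi_i&&(i\in I_j),\\ \langle\dot R,\phi(x_i)\rangle&\approx\psi_i&&(i\notin I).\end{aligned} \tag{16}$$

The multipliers $\dot\lambda_j,\dot b_j$ need not be bounded, so we have kept their exact coefficients.

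*Removing the multipliers.* The function $\varepsilon\dot b_j=\mathrm D\phi(\theta_j)^*\dot R$ is bounded in $L^2$. Multiply (15) by $\varepsilon$ and sum by parts. Since $\varepsilon v\to0$ uniformly and $\varepsilon'=O(\varepsilon)$, we get $\varepsilon\dot b_j\rightharpoonup0$. Then (16) gives $\langle\dot R,\phi(\theta_j)\rangle=\varepsilon^2\dot\lambda_j\to0$ in $L^2$. Thus $\dot R-\mathrm DR\,(v,\dot\mu)\rightharpoonup0$.

Fix $\xi=(\hat v,\hat\mu)\in\mathcal T$. For $i\in I_j$, put

$$\hat v_i^t=\hat v_i-\tilde A_j^{-1}\sum_{l\in I_j}(\tilde a_l\hat v_l+\hat\mu_l\tilde u_l^t).$$

Then $\hat v^t\to\hat v$ uniformly. By (12), $(\hat v^t)'$ is bounded in $L^2$, so it tends weakly to zero. Multiply (15) by $\hat v_i^t$, multiply (16) by $\hat\mu_i$, and add. The multipliers cancel exactly, so $\hat v^t\cdot v'$ is bounded in $L^2$.

It follows that $(\hat v^t\cdot v)'$ is bounded in $L^2$. By Arzelà–Ascoli, $\Pi v$ converges uniformly. By (14), $v$ converges strongly in $L^2$. Hence the term containing $(\hat v^t)'$ in the product rule vanishes in the limit.

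*The limit equation.* Let $\chi=(v,\dot\mu)$ now denote the weak limit, which takes values in $\mathcal T$. We have shown that, for almost every $s$,

$$\begin{aligned}-\hat v\cdot v'={}&\langle\mathrm DR\,\chi,\mathrm DR\,\xi\rangle+\sum_j\sum_{i\in I_j}\big[(\dot\mu_i\hat v_i+\hat\mu_iv_i)\cdot g_i+\mu_i\hat v_i\cdot S_jv_i\big]\\&+\tau Q\sum_i\frac{\dot\mu_i\hat\mu_i}{\mu_i^2}-\tau\,(\mathrm DQ\,\chi)\sum_i\frac{\hat\mu_i}{\mu_i}.\end{aligned} \tag{17}$$

Differentiating $\mathcal L$ twice shows that the first three terms on the right sum to

$$Q\mathcal N''(\chi,\xi)+(\mathrm DQ\,\chi)(\mathrm DQ\,\xi)/Q+2\alpha Q\,v\cdot\hat v-4\alpha Q(u\cdot v)(u\cdot\hat v).$$

Criticality gives $\tau\sum_i\hat\mu_i/\mu_i=\mathrm DQ\,\xi/Q-2\alpha\,u\cdot\hat v$. So (17) becomes

$$-\hat v\cdot v'=Q\mathcal N''(\chi,\xi)+2\alpha Q\,v\cdot\hat v+(u\cdot\hat v)\big(2\alpha\,\mathrm DQ\,\chi-4\alpha Q\,u\cdot v\big). \tag{18}$$

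Taking $\hat v=0$ shows that $\chi=\chi(v)$. Then (18) reads $v'=-\mathcal Av$. The initial value is $\Pi$ applied to the limit of $\delta e^{t_0}/\ell$.

*The endpoint.* Let $y_*=M\lim\delta w^{t_0}/\ell$. We have proved that the projection of $\delta w^{2t_0}/\ell$ onto $W\oplus(\mathbb R^d)^{I^c}$ tends to $y_*$. Average (13) over $s_1$ in a short final interval and use strong $L^2$ convergence. Shrinking the interval gives $\limsup|\delta w^{2t_0}|/\ell\le|y_*|$. So the orthogonal component tends to zero. This contradiction proves the Claim.

**Step 3. Collapsing Runs Form a Null Set.** By Step 1, $M$ has an eigenvalue greater than one. Split $\mathbb R^{md}=E_+\oplus E_0$ into its spectral subspaces for moduli $>1$ and $\le1$. Choose norms and numbers $1<L_0<L_+$ such that $M$ expands $E_+$ by at least $L_+$ and $E_0$ by at most $L_0$.

Fix $K$, and take $\epsilon$ small in the Claim. Then the cone $|\delta w_+|\ge|\delta w_0|$ is preserved over a window. Inside it, $|\delta w_+|$ grows by a fixed factor greater than one.

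Consider the runs that are $(K,\gamma)$-close on all windows $[2^nt_0,2^{n+1}t_0]$ with $n\ge0$. Their differences are bounded, so no non-zero difference lies in the cone. Their positions at time $t_0$ therefore lie in a Lipschitz graph over $E_0$, which is a null set. By Lemma 2(3), their initial points also form a null set.

By B.2, every collapsing run has a profile and satisfies (12) for some integer $K$. If its profile lies in a small enough neighbourhood of the fixed one, it is $(K,\gamma)$-close on all late windows. For each $K$ and each choice of the sets $I_j$, the profiles form a subset of a Euclidean space. So countably many such neighbourhoods cover them. Taking the union over these choices and over $t_0$ shows that collapsing runs start in a null set.

**Step 4. Recovery of the Parameters.** Let $\mathcal Z$ consist of this set and of all initial points with an iterate in $\mathcal S$ or on a diagonal $\{w_i=w_l\}$. By Lemma 2(3), $\mathcal Z$ is null.

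Outside $\mathcal Z$, a run with $f_t\to0$ has $\Gamma=0$ eventually, and its atoms are distinct. So every $I_j$ is a singleton and $f_t$ decays geometrically. By Lemma 1, all the parameter errors in the statement are $O(\sqrt{f_t})$. ∎

### B.4 Proof of Corollary 1

Give weight $\pi_j$ to an atom within $\delta_0$ of $\theta_j$. This shows that $\min_{a\ge0}f(w^0,a)\le C\delta_0^2$. By Lemma 2, $f_t\le CF(w^0)\le C\delta_0^{3/2}$ for all $t$, with constants independent of $m$, $\nu$ and $\eta$. For small $\delta_0$, Lemma 3 applies throughout, and (3) gives $f_t\to0$.

On the torus, almost every initial point generates a run. A union bound shows that some $\delta_0$-ball is missed with probability at most $ke^{-c_0m}$, where $c_0$ is the volume of that ball. ∎

## C Supporting Lemmas

In Lemmas 1–3, all constants are independent of $m$, $\nu$ and $\eta$.

### C.1 Moments and the Reduction Mapping

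**Lemma 1 (Moment Bounds).** *For $w\in\Omega^m$ and $a\ge0$,*

$$\sum_ia_i|e_i|^2+\sum_j\big(|A_j-\pi_j|+|B_j|\big)\le C\|r\|,$$

$$\sum_{i\in\mathcal C_j}a_iV(w_i)=A_jV(\theta_j)+O(f),\qquad\sum_{i\in\mathcal C_j}p_i=A_j\nabla V(\theta_j)+O(f).$$

**Proof.** The certificate gives $\sum_ia_i|e_i|^2\le\langle q,r\rangle$. Taylor expansion gives

$$r=\sum_j\big[(A_j-\pi_j)\phi(\theta_j)+\mathrm D\phi(\theta_j)B_j\big]+O\Big(\sum_ia_i|e_i|^2\Big).$$

Linear independence now yields the first bound. The identities follow by expanding $V$ and $\nabla V$ about $\theta_j$. ∎

**Lemma 2 (Properties of the Reduction).** *Let $w\notin\mathcal S$.*

1. *$\Psi$ is well defined, is $C^2$ and satisfies (2). Moreover, $(1-\nu)f(w,\Psi(w))\le\min_{a\ge0}f(w,a)$.*
2. *There is $\beta$ bounding $\|J\|^2$ and $\|\nabla_w^2f\|$ at all points $(w',\Psi(w))$ with $w'\in\Omega^m$. At $a=\Psi(w)$ we have $|p|^2\le2\beta f$ and $cf\le F\le Cf^{3/4}$. Along a run, $F^+\le F\,\big(1-\eta|p|^2/(2f)\big)$.*
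3. *The map $p(w)=\nabla_wf(w,\Psi(w))$ satisfies $\dot w\cdot\mathrm Dp\,\dot w\le\frac32\beta|\dot w|^2$. Hence $T$ is a local diffeomorphism, and preimages of null sets under $T$ are null.*

**Proof.** (1) By Lemma 1, $f(w,\cdot)$ is positive on $a\ge0$ and grows quadratically. So an interior minimiser exists, and it satisfies (2).

The function $g(a)=\prod_ia_i^{\tau/2}$ is strictly concave. A critical point of $\|r\|/g$ with value $s$ is a critical point of the strictly convex function $\|r\|-sg$, with value zero. It is therefore the unique minimiser of $\|r\|/g$.

Put $L=\log f-\tau\sum_i\log a_i$. For a direction $\dot a$, put $\varsigma=\tau\sum_i\dot a_i/a_i$, so that $\varsigma^2\le\frac12\tau|\dot a/a|^2$. At the minimiser,

$$L_{aa}[\dot a]=\|\mathrm D_ar\,\dot a\|^2/f-\varsigma^2+\tau|\dot a/a|^2\ge\tfrac12\tau|\dot a/a|^2\ge\varsigma^2. \tag{19}$$

The implicit function theorem gives smoothness. Since $V(w_i)>0$, convexity gives $f-\min_{a\ge0}f\le\sum_ia_iV(w_i)=\nu f$.

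(2) By part (1) and Lemma 1, $\|r\|$ and $\sum_ia_i$ are uniformly bounded. This provides $\beta$ and the bound on $p=J^*r$. The arithmetic–geometric mean inequality gives $F\ge cf$. Equation (2) gives $ma_i\ge c\nu\sqrt f$, so $F\le C\nu^{-\nu}f^{1-\nu/2}\le Cf^{3/4}$. The last assertion follows from the descent lemma with $a$ fixed.

(3) Put $\dot a=\mathrm D\Psi\,\dot w$. Then $L_{aw}\dot w+L_{aa}\dot a=0$ and $\dot f=p\cdot\dot w+f\varsigma$. Differentiate $p=fL_w$ and use (19):

$$\dot w\cdot\dot p=\nabla_w^2f[\dot w]+\varsigma\,p\cdot\dot w-fL_{aa}[\dot a]\le\beta|\dot w|^2+\frac{(p\cdot\dot w)^2}{4f}\le\tfrac32\beta|\dot w|^2 .$$

So $\mathrm DT$ has a positive definite symmetric part. ∎

**Lemma 3 (Gradient Inequality).** *There is $f_*>0$ such that, if $a=\Psi(w)$ and $f\le f_*$, then*

$$V(\theta_j)=O(f),\qquad|\nabla V(\theta_j)|\le C(m|p|+f),\qquad\sum_j\pi_jV(\theta_j)=-(2-\nu)f .$$

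*Moreover, some index $i$ satisfies $a_i\ge c/m$, $|e_i|\le Cf^{1/4}$ and $f\le Cm|e_i||p|$.*

**Proof.** For small $f_*$ we have $A_j\ge\pi_j/2$. The first two bounds then follow from Lemma 1 and (2). The identity follows from (2) and $2f=\sum_ia_iV(w_i)-\sum_j\pi_jV(\theta_j)$.

Choose $j$ with $V(\theta_j)\le-cf$. By Markov's inequality, half of the weight in $\mathcal C_j$ lies within $Cf^{1/4}$ of $\theta_j$. Let $i$ be the heaviest atom there. Since $V(w_i)>0$, equation (1) gives $cf\le C|e_i|(m|p|+f)$. For small $f_*$, the last term is absorbed on the left. ∎

### C.2 Two-Point Estimates

**Lemma 4 (Atoms Merge Slowly).** *Along a run, any two nearby atoms satisfy $|w_i^+-w_l^+|\ge(1-C\sqrt f)\,|w_i-w_l|$.*

**Proof.** Put $y=w_i-w_l$. Taylor expansion gives

$$y\cdot(p_i-p_l)=(a_i-a_l)\big(V(w_i)-V(w_l)\big)+O(\sqrt f\,|y|^2).$$

The first term is nonpositive by (2). Hence $y\cdot y^+\ge(1-C\sqrt f)|y|^2$. ∎

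**Lemma 5 (Stability).** *There are $\gamma_0,\kappa_0,C,c>0$, depending on the problem and on $m,\nu,\eta$, with the following property. Let $(w,a)$ and $(\tilde w,\tilde a)$ lie on the graph of $\Psi$, and let $\delta$ denote differences between them. Suppose that $\tilde f/f$ and all $\tilde a_i/a_i$ are within $\gamma_0$ of one. Put*

$$E=\|\delta r\|^2+\tau f|\delta a/a|^2,\qquad\kappa=\sqrt f+(|p|^2+|\tilde p|^2)/f .$$

*If $\kappa\le\kappa_0$, then*

$$|T\tilde w-Tw|^2\le(1+C\kappa)|\delta w|^2-\tfrac14\eta E .$$

*The hypothesis on the ratios holds whenever $|\delta w|\le c\sqrt f$.*

**Proof.** Start from $\|\delta r\|^2=\sum_i[\tilde a_i\,\delta V(\tilde w_i)-a_i\,\delta V(w_i)]$, where $\delta V=\tilde V-V$. Expand $V(\tilde w_i)$ about $w_i$, and $\tilde V(w_i)$ about $\tilde w_i$. This gives

$$\begin{aligned}\delta w\cdot\delta p={}&\|\delta r\|^2-\sum_i\delta a_i\big(\tilde V(\tilde w_i)-V(w_i)\big)\\&+\sum_i\delta a_i\big(\nabla V(w_i)+\nabla\tilde V(\tilde w_i)\big)\cdot\delta w_i+O(\sqrt f\,|\delta w|^2).\end{aligned}$$

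Put $s_i=\delta a_i/a_i$. By (2), the second term, including its sign, equals $\sum_i(a_i/\tilde a_i)(\tau fs_i^2-\tau s_i\,\delta f)$. Since $2m\tau\le1$,

$$\tau|\delta f|\sum_i|s_i|\le(1+\gamma_0)\|\delta r\|\sqrt{\tau f}\,|s|\le\tfrac12(1+\gamma_0)E .$$

For small $\gamma_0$, the first two terms therefore total at least $\frac38E$. The third is $O(\sqrt{\kappa E}\,|\delta w|)$. Hence

$$\delta w\cdot\delta p\ge\tfrac14E-C\kappa|\delta w|^2. \tag{20}$$

Also, $\delta p=J^*\delta r+O(\sqrt{\kappa E}+\sqrt f\,|\delta w|)$. For $\kappa\le\kappa_0$, this gives $|\delta p|^2\le3\beta E+C\kappa|\delta w|^2$. Expanding $|\delta w-\eta\,\delta p|^2$ and using $12\beta\eta\le1$ proves the inequality.

For the last assertion, note that (20) did not require $\kappa\le\kappa_0$, and that $\kappa$ is bounded. Let $\tilde w\to w$ in (20) and apply Lemma 2(3). Along the graph of $\Psi$, this gives

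$$\|\dot r\|^2+\tau f|\dot a/a|^2\le C|\dot w|^2 .$$

Integrate along the segment from $w$ to $\tilde w$. For small $c$, the norm $\|r\|$ changes only by a small fraction, so the segment avoids $\mathcal S$. Each $\log a_i$ then changes by $O(c)$. ∎

### C.3 Examples

**Lemma 6 (Admissible Dictionaries).** *Assumption 1 holds for every choice of $k$ distinct interior points in each of the following cases.*

1. *Gaussian mixtures on a convex body: $\phi(x)=\exp(-|\cdot-x|^2/2)\in L^2(\mathbb R^d)$.*
2. *Two-layer networks on a convex body: $\phi(x)=\sigma(\langle x,\cdot\rangle)\in L^2(\mathcal D)$. Here $\sigma$ is smooth with $\sigma^{(n)}(0)\ne0$ for $0\le n\le2k$, and the input law $\mathcal D$ has compact support containing a neighbourhood of the origin.*
3. *Deconvolution on the torus: $\phi(x)$ lists the sines and cosines of all frequencies $n$ with $|n|_\infty\le n_0$, where $n_0\ge k$.*

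**Proof.** Let $\mathcal V=\{\langle q,\phi(\cdot)\rangle:q\in\mathcal H\}$. In the first two cases, the $C^2(\Omega)$-closure of $\mathcal V$ contains $e^{-|x-\xi|^2/4}$ or $\sigma(\langle x,\xi\rangle)$, respectively, for all small $\xi$. Differentiating at $\xi=0$ shows that it contains $g$ times every polynomial of degree at most $2k$, where $g=e^{-|x|^2/4}$ or $g=1$.

These functions interpolate arbitrary values and gradients on $\Theta$. By density, so does $\mathcal V$, which is condition (1). Now approximate $g\prod_j|x-\theta_j|^2$ in $C^2$ by an element of $\mathcal V$, and correct its values and gradients on $\Theta$ to zero. The error is an arbitrarily small multiple of $\operatorname{dist}^2(x,\Theta)$. Rescaling gives condition (2).

In the third case, put $d_j(x)=\sum_l\big(1-\cos2\pi(x_l-\theta_{jl})\big)$. A multiple of $\prod_jd_j$ is a certificate. The products of $\prod_{j'\ne j}d_{j'}$ with $1$ and with $\sin2\pi(x_l-\theta_{jl})$ interpolate values and gradients on $\Theta$. ∎
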